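# The sharp recovery threshold for heterogeneous angular synchronization with any number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-synchronization problem of Cucuringu and Tyagi, each edge of a graph on $n$ nodes carries a noisy offset $\theta_{l,i}-\theta_{l,j}$ from one of $k$ groups of angles, and the index $l$ is hidden. Suppose that the angles are uniformly random, edges appear with probability $\lambda\ge \log^3 n/n$, and an edge measures group $l$ with probability $p_l$. Let $s_l^2=n\lambda p_l^2\rho^2J$, where $\rho$ is the first Fourier coefficient of the noise and $J\ge1$ is an explicit functional of the mixture. We give a polynomial-time algorithm that recovers every group with $s_l>1+\varepsilon$, with squared correlation at least $(1-\varepsilon)(1-s_l^{-2})$. It needs no bound on $k$ and no separation between the weights. Under explicit conditions on the noise, no estimator recovers a group with $s_l<1-\varepsilon$. In particular, the number of equally weighted groups that one graph can carry is then $(1+o(1))\rho\sqrt{n\lambda}$. The main step is an algorithm for blind source separation in dimension $D$ that runs in polynomial time on $cD^2$ samples, for every fixed $c>0$.

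## 1 Introduction

Angular synchronization asks for $n$ angles, given noisy measurements of some of their pairwise offsets [21]. Cucuringu and Tyagi [7] introduced a heterogeneous version, in which $k$ groups of angles share one measurement graph and nobody records which group produced which edge.

The basic question about this model is what the mixing costs. When can a given group be extracted, and how many groups can one graph carry? We show that every group can be recovered in polynomial time down to the spectral threshold it would have if all the other groups were outliers. When some groups are strong, the threshold for the rest drops by an explicit factor. For a class of noise laws we prove that the resulting threshold is exact.

**Applications.** The groups may be conformations of a molecule, or the latent rankings of several judges [7]. Groups of equal or nearly equal weight are natural in both settings. Individual eigenvectors of the measurement matrix cannot separate such groups.

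**Notation.** We write $\iota=\sqrt{-1}$. Integrals over the circle use the uniform probability measure. The Euclidean and spectral norms are $\|\cdot\|$, and $\circ$ is the entrywise product. We write $1_V$ for the projection onto the coordinates in $V$, and $P_{\mathcal U}$ for the projection onto a subspace. Gaussian vectors are complex and circularly symmetric. "W.h.p." means with probability $1-o(1)$, uniformly in $k$, $\lambda$ and the weights. Algorithms use real arithmetic and solve convex programs to inverse polynomial accuracy.

**Paper outline.** Section 2 reviews earlier work and Section 3 states the results. Section 4 treats source separation. Sections 5 and 6 prove the two sides of the threshold, and Section 7 lists open problems. Standard inequalities, labelled (F1)–(F5), and the proofs of the lemmas are in the appendices.

## 2 Earlier work

**Spectral relaxation.** Singer [21] estimates one group from the top eigenvector of the measurement matrix. That matrix behaves like a Wigner matrix with a rank-one spike of some strength $s$. In the spiked model the top eigenvector is informative exactly when $s>1$, with squared correlation $1-s^{-2}$ [4].

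**Lower bounds.** Perry, Wein, Bandeira and Moitra [18] proved by a second moment argument that this threshold is optimal for the Gaussian model with one frequency. They also showed that an entrywise transformation lowers the threshold for non-Gaussian noise. We use both ideas. For several frequencies, see the mutual information formula of [26] and the low-degree bounds of [13, 16]. All these synchronization results concern one group.

**Several groups.** The analysis in [7] allows deterministic, nearly orthogonal angles. It requires $n\lambda\min_l(p_l-p_{l+1})^2\gtrsim1$, which excludes ties and forces $k=O((n\lambda)^{1/4})$. A neural network approach appears in [11]. Mixtures of low-rank matrices are studied in [19] for identifiability, and in [6] for Gaussian measurements.

**Source separation.** Separating signals of constant modulus is a classical problem [23]. For independent component analysis in dimension $D$, Auddy and Yuan [1] located the sample size needed by low-degree algorithms at $D^2$, up to logarithmic factors. Hopkins and Steurer [12] used tensor decomposition to reach the spectral threshold in mixed-membership block models. Our rounding by random contraction comes from [17, 20].

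**Kikuchi matrices.** We lift a tensor to an operator on many copies of the space, as in [10, 15, 25]. Kothari and Xu [14] proved norm bounds without logarithmic factors for such lifts of tensors with independent entries; see also [2]. Our noise is an empirical moment tensor, with $D^4$ entries built from only $cD^2$ samples, and it needs a different argument.

## 3 $k$-synchronization: setup and main results

> *$k$-synchronization over $SO(2)$.*
> - **Input:** a graph $G=([n],E)$, and on each edge a noisy offset $\Theta_{ij}$ from an unknown group.
> - **Goal:** estimate each group of angles, up to a rotation of that group and a relabelling of the groups.

### 3.1 Erdős–Rényi measurement model

The angles $\theta_{l,i}$ are independent and uniform, and $z_l=n^{-1/2}(e^{\iota\theta_{l,i}})_{i\le n}$. The graph is $G(n,\lambda)$, with $n\lambda\ge\log^3n$ throughout. The weights satisfy $p_1\ge\dots\ge p_k$, and $\eta=1-\sum_lp_l\ge0$ is the outlier probability. All of these may depend on $n$.

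The noise has a fixed density $f$ that is even, positive and continuously differentiable. Its Fourier coefficients are $f_m$, and we assume $\rho:=f_1>0$. Given the angles, the measurements $\Theta_{ij}=-\Theta_{ji}$ on the edges are independent, with densities
$$q_{ij}(\phi)=\eta+\sum_{l=1}^kp_l\,f(\phi-\theta_{l,i}+\theta_{l,j}).$$
We set $H_{ij}=e^{\iota\Theta_{ij}}$ on edges and $H_{ij}=0$ elsewhere. Define
$$J=\mathbb E\int\frac1{q_{12}},\qquad s_l^2=n\lambda\,p_l^2\rho^2J .$$
By convexity $1\le J\le\int 1/f$. Also $J=1+O(\|p\|^2)$.

Given the angles at node $i$, the functions $q_{ij}$ with $j\ne i$ are i.i.d. with a fixed law. Hoeffding's inequality therefore applies to averages along a row.

### 3.2 Main results

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. There is a randomized algorithm, running in time $n^{C(f,\varepsilon)}$ and using the parameters $\lambda$, $J$ and $\|p\|$, with the following property for all $k$ and all weights. W.h.p. it outputs unit vectors that can be indexed as $(\hat z_l)_{l\in L}$, with $L\subseteq[k]$, so that every $l$ with $s_l\ge1+\varepsilon$ belongs to $L$ and satisfies*
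$$|\langle\hat z_l,z_l\rangle|^2\ge(1-\varepsilon)\,(1-s_l^{-2}).$$

For the converse, let $B_f=\max_{r\ge1}\sum_{m\in\mathbb Z\setminus\{0,r\}}|f_mf_{m-r}|$ and consider the conditions
$$mf_m^2\le\rho^2\quad\text{for all }m\ge1,\tag{3.1}$$
$$B_f\,\min\Big\{\|f'/f\|_\infty,\ \sqrt{p_1}\,\|f'\|_{L^2}/(\min f)^2\Big\}\le\rho^2 .\tag{3.2}$$

**Theorem 2.** *Assume (3.1) and (3.2), and let $s_l\le1-\varepsilon$. Suppose that an estimator is given the measurements and all groups other than $l$, and outputs at most $e^{\varepsilon^5n/5}$ unit vectors. Then w.h.p. every output $w$ satisfies $|\langle w,z_l\rangle|<\varepsilon$.*

Condition (3.2) holds automatically when $p_1\to0$, and then $J\to1$. This gives the number of groups that a graph can carry.

**Corollary.** *Let $p_l=1/k$ and assume (3.1). If $k\le(1-\varepsilon)\rho\sqrt{n\lambda}$, all $k$ groups can be estimated in polynomial time with correlation bounded away from zero. If $k\ge(1+\varepsilon)\rho\sqrt{n\lambda}$, then for each group, no list of subexponential size achieves this.*

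We make three comments.

1. Wrapped Gaussian noise satisfies (3.1) when its variance is at least $(\log2)/3$, a standard deviation of about $28^\circ$. Von Mises noise of concentration $\kappa\le0.9$ satisfies both conditions for all weights. Indeed, $\|f'/f\|_\infty=\kappa$ and $f_m/\rho\le(\kappa/2)^{m-1}/m!$, which gives $B_f\le1.1\rho^2$.
2. Replacing the other groups by outliers would give the spectral threshold $n\lambda p_l^2\rho^2=1$. The factor $J$ is the gain from discounting measurements that the strong groups already explain. A gain of this kind was observed numerically in the graph disentangling experiments of [7].
3. In the model of [7] the good measurements are exact. Adding noise with $\rho$ close to $1$ shows that every group with $n\lambda p_l^2\ge1+\varepsilon$ is recovered there too. We do not claim optimality for exact measurements.

### 3.3 Summary of the main ideas

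1. We reweight the measurements by an estimate of $1/q_{ij}$. A spectral step then gives a subspace of dimension $D=O(\sqrt n)$ that is correlated with every group above the threshold.
2. Projecting the edges of held-out nodes onto this subspace gives a source separation problem. To keep the threshold sharp, only a small fraction of the nodes can be held out. On dense graphs this leaves $cD^2$ samples, with $c$ small.
3. We solve that problem by writing most of the moment tensor as a conditional expectation of a product of independent Gaussian vectors. This transfers Gaussian norm bounds to the data without a logarithmic loss.
4. The converse combines a second moment computation with the Lebedev–Milin inequality.

## 4 Source separation from a quadratic number of samples

### 4.1 Model and main result

Call a random vector $\xi$ *$K$-dominated* if it can be coupled with a standard Gaussian vector $h$ so that $\xi=\mathbb E[Kh\mid\xi]$. A sample consists of four *views*
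$$y^r=A_rx+\xi^r\in\mathbb C^D,\qquad r=1,\dots,4.$$
The entries of $x\in\mathbb C^k$ are independent and uniform on the unit circle, and $k$ is arbitrary. Given $x$, the vectors $\xi^r$ are independent and $K$-dominated. The unknown matrices $A_r$ have columns $a_l^r$ and satisfy $\|A_r\|\le1$.

Call $l$ *$\delta$-good* if $\|a^r_l\|^2\ge1-\delta$ for all $r$. For such $l$,
$$\sum_{l'\ne l}|\langle a_l^r,a_{l'}^r\rangle|^2\le\|a_l^r\|^2-\|a_l^r\|^4\le\delta.\tag{4.1}$$

**Theorem 3.** *For every $K\ge1$ and every sufficiently small $\delta>0$, there is an algorithm that uses $D^2/K$ samples, runs in time $D^{C(K,\delta)}$, and has the following property as $D\to\infty$. W.h.p. it outputs unit vectors that can be indexed as $(\hat a_l)_{l\in L}$, where $L\subseteq[k]$ contains all $\delta$-good indices and $|\langle\hat a_l,a_l^1\rangle|\ge1-O(\delta)$ for all $l\in L$. The implied constant is absolute.*

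### 4.2 Proof of Theorem 3

Here and in Appendix B, constants $C$ depend only on $K$. The algorithm first adds an independent standard Gaussian vector to every view, so the noise becomes $(K+1)$-dominated. It then forms three batches of $M=\lfloor D^2/(3K)\rfloor$ samples. Put
$$Z=y^1y^{3*}\otimes y^2y^{4*},\qquad\alpha_l=a_l^1\otimes a_l^2,\qquad\beta_l=a_l^3\otimes a_l^4,\qquad T=\sum_l\alpha_l\beta_l^*.$$
The matrices with columns $\alpha_l$ or $\beta_l$ have norm at most $1$ and Frobenius norm at most $\sqrt D$. So does $T$.

Let $F$ swap the two tensor factors. The fourth moments of $x$ give
$$\mathbb EZ=\mathcal P-T,\qquad\mathcal P=A_1A_3^*\otimes A_2A_4^*+(A_1A_4^*\otimes A_2A_3^*)F.$$
Let $\hat{\mathcal P}$ be obtained by replacing each $A_rA_{r'}^*$ with the batch mean of $y^ry^{r'*}$, and put $\hat T=\hat{\mathcal P}-M^{-1}\sum_iZ_i$.

**A Gaussian coupling.** Expand $Z$ using $y^r=\sum_lx_la_l^r+\xi^r$. Let $Z^\circ$ be the sum of the terms in which no index $l$ is used by two views. Let $\mathcal D$ be the $\sigma$-field generated by all the $x$ and $\xi^r$.

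**Lemma 1.** *Each sample can be coupled with independent vectors $g^1,\dots,g^4\sim N(0,C^2I)$ so that*
$$\mathbb E[g^r\mid\mathcal D]=y^r,\qquad\mathbb E[g^1\otimes g^2\mid\mathcal D]=y^1\otimes y^2-\sum_lx_l^2\alpha_l,\qquad\mathbb E[g^1g^{3*}\otimes g^2g^{4*}\mid\mathcal D]=Z^\circ .$$
*The middle identity also holds for views $3,4$, with $\beta_l$ in place of $\alpha_l$.*

In particular the views are sub-Gaussian. By (F3), $\|\hat{\mathcal P}-\mathcal P\|\le C/\sqrt D$ with probability $1-Ce^{-D}$.

For the first batch, define the unobserved matrix $\tilde T=\mathcal P-M^{-1}\sum_i(Z_i-Z_i^\circ)$. Its mean is $T$.

**Lemma 2.** *There is $C_1=C_1(K)$ such that w.h.p. $\|\tilde T\|\le C_1/2$, $\|\tilde T\|_F^2\le C_1D/2$, and $\max_{l,l'}|\alpha_l^*(\tilde T-T)\beta_{l'}|=o(1)$.*

**Lifting.** Let $t\ge144$ be a perfect square. For a $D\times D$ matrix $X$, let $X^{(a)}$ act on factor $a$ of $(\mathbb C^D)^{\otimes t}$, and put $\Lambda(X)=t^{-1}\sum_aX^{(a)}$. Extend $\mathcal K(X\otimes X')=\Lambda(X)\otimes\Lambda(X')$ linearly.

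Then $\|\mathcal K(Q)\|\le\|Q\|$. Testing $\mathcal K(Q)$ on vectors $u^{\otimes t}\otimes v^{\otimes t}$ and polarizing twice gives, for unit vectors,
$$|(u\otimes v)^*Q(u'\otimes v')|\le4\|\mathcal K(Q)\|.\tag{4.2}$$

A single sample creates a large singular value of $\mathcal K(\hat T)$, so we truncate. Given $u,v$, let $P$ project onto their span and put $\mathcal N=\sum_aP^{(a)}$. This operator commutes with $\Lambda(uv^*)$. Define $\Lambda_j(u,v)=\Lambda(uv^*)\,\mathbf 1[\mathcal N<j]$, which has norm at most $j\|u\|\|v\|/t$. From the first batch, compute
$$\hat{\mathcal K}=\mathcal K(\hat{\mathcal P})-\frac1M\sum_i\mathcal L(y_i),\qquad\mathcal L(y)=\Lambda_{\sqrt t}(y^1,y^3)\otimes\Lambda_{12}(y^2,y^4).$$

**Lemma 3.** *For each fixed $t$, w.h.p. $\|\hat{\mathcal K}-\mathcal K(\tilde T)\|\le C/\sqrt t$, where $C$ does not depend on $t$.*

Choose $t$ with $C/\sqrt t\le\delta/2$. By semidefinite programming, find $T'$ with
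$$\|T'\|\le C_1,\qquad\|T'\|_F^2\le C_1D,\qquad\|\mathcal K(T')-\hat{\mathcal K}\|\le\delta .$$
The matrix $\tilde T$ is strictly feasible. By (4.2), Lemma 2 and (4.1),
$$\alpha_l^*T'\beta_{l'}=\mathbf 1[l=l']+O(\delta)\qquad\text{for every good }l\text{ and every }l'.\tag{4.3}$$

**Rounding.** Let $\mathrm{mat}$ be the linear map with $\mathrm{mat}(u\otimes v)=uv^{\mathsf T}$. Now compute $\hat T$ from the second batch.

**Lemma 4.** *For a fixed vector $X$ with $\|X\|^2\le9C_1D$, we have $\|\mathrm{mat}((\hat T-T)X)\|\le C\sqrt{\log D}$ with probability $1-O(D^{-2})$.*

Let $B$ be a large constant. Draw $D^{B^2+1}$ standard Gaussian vectors $g\in\mathbb C^{D^2}$. For each, put $X=T'^*g$ and record the top singular vectors of $\mathrm{mat}(\hat TX)$.

Fix a good $l$; there are at most $2D$ of them. Write $g=\zeta\alpha_l/\|\alpha_l\|+g^\perp$. The Gaussian variables $\beta_{l'}^*T'^*g^\perp$ have variances at most $C_1^2$, with sum at most $C_1D$. By a union bound and Markov's inequality, each draw has probability at least $D^{-B^2}/4$ of satisfying
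$$0\le|\zeta|^2-B^2\log D\le1,\qquad\max_{l'}|\beta_{l'}^*T'^*g^\perp|\le C\sqrt{\log D},\qquad\|X\|^2\le9C_1D .$$
W.h.p. every good $l$ has such a draw, and we apply Lemma 4 to the first one. Since $\mathrm{mat}(TX)=A_1\,\mathrm{diag}(\beta_{l'}^*X)\,A_2^{\mathsf T}$, (4.3) gives
$$\big\|\zeta^{-1}\mathrm{mat}(\hat TX)-a_l^1(a_l^2)^{\mathsf T}\big\|\le O(\delta)+C/B .$$
Take $B=C/\delta$. The recorded vectors then yield $a_l^1$ and $a_l^2$, up to phases and errors $O(\delta)$. The same procedure applied to the adjoints yields $a_l^3$ and $a_l^4$.

**Pruning.** For each quadruple of candidates, use the third batch to estimate
$$\big|(\hat a^1\otimes\hat a^2)^*T(\hat a^3\otimes\hat a^4)\big|.$$
The summands have bounded moments of every order, so w.h.p. all these polynomially many estimates have error $o(1)$. Accept $\hat a^1$ if some estimate involving it exceeds $1-C'\delta$, where $C'$ is a large absolute constant.

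By (4.1), every good index has an accepted candidate. The displayed quantity is at most $\max_l|\langle\hat a^1,a_l^1\rangle|$, so every accepted vector has overlap $1-O(\delta)$ with some column. Two accepted vectors have overlap $1-O(\delta)$ if they belong to the same column, and $O(\sqrt\delta)$ otherwise. Output a maximal family with pairwise overlaps below $1/2$. ∎

## 5 Recovery above the threshold

### 5.1 Algorithm

Let $\varepsilon_0$ be a sufficiently small absolute multiple of $\varepsilon^2$, and let $\delta$ be smaller still. Here and in Appendix C, constants $C$ depend on $f$ and $\varepsilon$ but not on $\delta$.

Split the nodes into $V$ and $V'$, with $|V|=N=\lceil(1-\varepsilon_0)n\rceil$. Split $V$ into $V_1,\dots,V_4$, of relative sizes $\pi_1=1-3\varepsilon_0$ and $\pi_2=\pi_3=\pi_4=\varepsilon_0$, up to rounding. Let $u_l$ be the restriction of $z_l$ to $V$, scaled to unit norm. Put
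$$d=N\lambda,\qquad\sigma_l=\sqrt d\,\rho p_l,\qquad\gamma=1/\log n .$$

Let $\mathcal E$ be the set of positive semidefinite matrices with diagonal entries at most $1$. It contains the matrices $Q^{(m)}_{ij}=\sum_lp_le^{\iota m(\theta_{l,i}-\theta_{l,j})}$, and $\int e^{\iota m\phi}q_{ij}=f_mQ^{(m)}_{ij}$ for $m\ne0$. For a Fejér mean $\tilde f$ of $f$, put
$$\tilde q_{ij}(\phi)=1+2\,\mathrm{Re}\sum_{m\ge1}\tilde f_me^{-\iota m\phi}Q^{(m)}_{ij}.\tag{5.1}$$
Both $q_{ij}$ and $\tilde q_{ij}$ take values in $[\min f,\max f]$, and they differ by at most $\|f-\tilde f\|_\infty$. So we can fix $\tilde f$ and a real polynomial $\psi$, depending only on $f$ and $\varepsilon_0$, such that $\tilde w_{ij}=\psi(\tilde q_{ij})$ satisfies $|\tilde w_{ij}q_{ij}-1|\le\varepsilon_0$.

**Algorithm 1.**

1. Assign each pair in $V$ independently to batch I, II or III, with probabilities $\gamma$, $\gamma$ and $1-2\gamma$.
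2. For each $m\ge1$ with $\tilde f_m\ne0$, form the matrix with entries $e^{\iota m\Theta_{ij}}/(\gamma\lambda f_m)$ on the edges of batch I and zeros elsewhere. Project it onto $\mathcal E$ in Frobenius norm. Use the results in place of $Q^{(m)}$ in (5.1) to get $\hat q_{ij}$, and put $w_{ij}=\psi(\hat q_{ij})$.
3. Flag $i$ if the sum of $w_{ij}(\Theta_{ij})^2$ over its edges in batch II exceeds $(1+3\varepsilon_0)\gamma dJ$. Reset $w_{ij}=0$ if $i$ or $j$ is flagged.
4. Put $Y_{ij}=(dJ)^{-1/2}H_{ij}w_{ij}(\Theta_{ij})$ on the edges of batch III, and zero elsewhere. Let $\mathcal U$ be spanned by the eigenvectors of $Y$ with eigenvalue above $2+\varepsilon^2/12$, and those of $H_{V\times V}/\sqrt d$ with eigenvalue above $4$.
5. Let the columns of $U_r$ be an orthonormal basis of $1_{V_r}\mathcal U$. Let $V_r^\circ\subseteq V_r$ index its rows of squared norm at most $\lambda/\log n$, and put $\tilde U_r=1_{V_r^\circ}U_r$. For $i\in V'$, form the views $y_i^r=\lambda^{-1/2}\tilde U_r^*(H_{ji})_{j\in V}$.
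6. Let $\hat\Sigma_r$ be the mean of $y_i^ry_i^{r*}$ over half of $V'$, and put
$$\hat\Omega_r=(1+\delta)\big(\hat\Sigma_r-(1-\lambda\rho^2\|p\|^2)\tilde U_r^*\tilde U_r+\delta I\big).$$
7. Apply Theorem 3 to the vectors $\hat\Omega_r^{-1/2}y_i^r$ from the other half, padded with zeros to dimension $D=\lceil C\sqrt n\rceil$. For each result $\hat a$, drop the padding and output $U_1\hat a$, normalized.

### 5.2 Proof of Theorem 1

**Lemma 5.** *Statements (a) and (b) hold w.h.p., and (c) always holds.*

*(a) $N^{-2}\sum_{i,j}\|w_{ij}-\tilde w_{ij}\|_\infty=o(1)$.*

*(b) $N^{-1}\sum_j\int q_{ij}w_{ij}^2\le(1+4\varepsilon_0)J$ for every $i$.*

*(c) $w_{ij}(\phi)=\sum_{|m|\le C}w^{(m)}_{ij}e^{\iota m\phi}$. Each matrix $w^{(m)}$ is a linear combination of members of $\mathcal E$, with coefficients of total modulus at most $C$.*

Define
$$\omega=\frac1J\,\mathbb E\int\tilde w_{12},\qquad\nu=\frac1J\,\mathbb E\Big[\int q_{12}\tilde w_{12}^2-\lambda\Big|\int e^{\iota\phi}q_{12}\tilde w_{12}\Big|^2\Big].$$
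Both lie within $3\varepsilon_0$ of $1$. Call $l$ *supercritical* if $s_l\ge1+\varepsilon$. There are $O(\sqrt n)$ such indices, and each has $\sigma_l\ge1/C$. For these, put
$$\tilde s_l=\omega\sqrt J\sigma_l=(1+O(\varepsilon_0))s_l,\qquad\Upsilon_l=(1-\nu/\tilde s_l^2)^{-1/2}\le C.$$
Let $L_0=\{l:\sigma_l\ge1/\log n\}$. The next lemma finds, for each supercritical group, a vector in $\mathcal U$ that is nearly orthogonal to the other groups in $L_0$.

**Lemma 6.** *For each fixed $\kappa>0$, the following hold w.h.p.*

*(a) $\dim\mathcal U\le C\sqrt d$.*

*(b) For all $b>0$, the matrix with columns $(I-P_{\mathcal U})u_l$, over $l$ with $\sigma_l\ge b$, has norm at most $\sqrt{7/b}$.*

*(c) For every supercritical $l$ there is $v\in\mathcal U$ with $\|v\|\le\Upsilon_l+\kappa$ and, for each $r$,*
$$\sum_{l'\in L_0}\big|\langle u_{l'},1_{V_r}v\rangle-\pi_r\mathbf 1[l'=l]\big|^2\le\kappa^2 .$$

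Group $l$ enters view $r$ through the vector $\mu_l^r=\sigma_l\tilde U_r^*u_l$.

**Lemma 7.** *W.h.p. $|V_r\setminus V_r^\circ|=o(N)$, and for every supercritical $l$ and every $r$ there is a vector $c$ with*
$$\|c\|\le\Upsilon_l+\delta,\qquad|c^*\mu_l^r|\ge(\pi_r-\delta)\sigma_l,\qquad\sum_{l'\ne l}|c^*\mu^r_{l'}|^2\le\delta .$$

**Lemma 8.** *Condition on everything inside $V$. The samples indexed by $i\in V'$ are i.i.d., and*
$$y^r=\sum_l\mu_l^rx_l+\xi^r+e^r,\qquad x_l=e^{-\iota\theta_{l,i}} .$$
*Given $x$, the $\xi^r$ are independent and $C$-dominated. Moreover $\mathbb E\|e^r\|^2\le n^{-18}$ and*
$$\mathbb E\,y^ry^{r*}=\sum_l\mu_l^r\mu_l^{r*}+(1-\lambda\rho^2\|p\|^2)\tilde U_r^*\tilde U_r .$$

Put $\Omega_r=\sum_l\mu_l^r\mu_l^{r*}+\delta I$. The vector $\Omega_r^{-1/2}(y^r-e^r)$ has sub-Gaussian norm at most $C/\sqrt\delta$ and dimension $O(\sqrt n)$. By (F3), w.h.p.
$$\Omega_r\preceq\hat\Omega_r\preceq(1+2\delta)\Omega_r .$$
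Apart from the errors $e^r$, the input to step 7 therefore follows the model of Section 4, with $a_l^r=\hat\Omega_r^{-1/2}\mu_l^r$ and a constant $K$. The algorithm of that section begins by adding standard Gaussian noise. After this, the errors $e^r$ change the law of its input by $o(1)$ in total variation.

Let $l$ be supercritical, take $c$ from Lemma 7, and drop the indices. Then $c^*\hat\Omega c\le(1+C\delta)|c^*\mu|^2$. By Cauchy–Schwarz,
$$\|a\|^2=\mu^*\hat\Omega^{-1}\mu\ge\frac{|c^*\mu|^2}{c^*\hat\Omega c}\ge1-C\delta .$$
So $l$ is $C\delta$-good. Theorem 3, run with accuracy $C\delta$, returns a vector within $C\sqrt\delta$ of $a_l^1$, up to a phase.

Now take $r=1$. Two more uses of Cauchy–Schwarz give
$$|c^*\mu|^2=|c^*\hat\Omega^{1/2}a|^2\le(c^*\hat\Omega^{1/2}c)(a^*\hat\Omega^{1/2}a)\le\|c\|\,(c^*\hat\Omega c)^{1/2}\,a^*\mu .$$
Hence $a^*\mu\ge(1-C\delta)\sigma_l\pi_1/\Upsilon_l$. On the other hand, $a^*\mu=\sigma_l\langle U_1a,1_{V_1^\circ}u_l\rangle$ and $\|1_{V_1\setminus V_1^\circ}u_l\|=o(1)$. It follows that
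$$|\langle\hat z_l,z_l\rangle|\ge\sqrt{N/n}\;\pi_1\sqrt{1-\nu/\tilde s_l^2}-C\sqrt\delta .$$
The square of the first term is at least $1-s_l^{-2}-O(\varepsilon_0)$, with an absolute constant. Since $1-s_l^{-2}\ge\varepsilon/2$, our choices of $\varepsilon_0$ and $\delta$ give the claim. ∎

## 6 Impossibility below the threshold

We prove Theorem 2. Condition on all groups other than $l$, and note that $p_l=o(1)$. Let $q^0_{ij}$ be $q_{ij}$ with the term of group $l$ replaced by the constant $p_l$. Let $\mathbb Q$ be the corresponding law of the data, and let $\mathsf L(\theta)$ be the likelihood ratio against $\mathbb Q$ when group $l$ equals $\theta$.

Let $\theta,\theta'$ be independent and uniform, with unit vectors $z,z'$. We claim that w.h.p. over the other groups,
$$\mathbb E_{\theta,\theta'}\Big[\mathbb E_{\mathbb Q}[\mathsf L(\theta)\mathsf L(\theta')]\,e^{\varepsilon n|\langle z,z'\rangle|^2}\Big]\le e^{o(n)}.\tag{6.1}$$

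**Expansion of the second moment.** Independence over pairs gives
$$\mathbb E_{\mathbb Q}[\mathsf L(\theta)\mathsf L(\theta')]\le\exp\Big(\lambda p_l^2\sum_{i<j}\int\frac{(f(\phi-\theta_i+\theta_j)-1)(f(\phi-\theta_i'+\theta_j')-1)}{q^0_{ij}(\phi)}\Big).$$
Fix $\tau>0$. Replacing $f$ in the numerator by a suitable Fejér mean $\tilde f$ changes the exponent by at most $\tau n$.

Let $K^{(r)}$ be the Hermitian matrix with off-diagonal entries $\int e^{\iota r\phi}/q^0_{ij}$ and zero diagonal. Put $\chi^{mm'}_i=e^{\iota(m\theta_i-m'\theta_i')}$. Including the overlap term of (6.1), the exponent is now the finite sum
$$\sum_{m,m'}(\chi^{mm'})^*B_{mm'}\chi^{mm'},\qquad B_{mm'}=\lambda p_l^2\tilde f_m\tilde f_{m'}K^{(m-m')}+\frac\varepsilon n\mathbf 1[m=m'=1]\,\mathbf{11}^{\mathsf T}.$$
It runs over nonzero $m,m'$ with $m>m'$ or $m=m'>0$.

Let $\kappa_r=\mathbb E\,|\int e^{\iota r\phi}/q_{12}|$, so that $\kappa_0=J$. Row sums and Hoeffding's inequality give $\|K^{(r)}\|\le n(\kappa_r+o(1))$ w.h.p. Thus $\|B_{mm'}\|\le b_{mm'}+o(1)$, where
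$$b_{mm'}=\frac{s_l^2\,|f_mf_{m'}|\,\kappa_{m-m'}}{\rho^2J}+\varepsilon\mathbf 1[m=m'=1].$$
Integration by parts gives
$$r\kappa_r\le\mathbb E\int\frac{|q_{12}'|}{q_{12}^2}\le\min\Big\{J\|f'/f\|_\infty,\ \frac{\sqrt{p_1}\,\|f'\|_{L^2}}{(\min f)^2}\Big\}.$$
So (3.1) and (3.2) imply
$$m\,b_{mm}\le1\quad(m\ge1),\qquad r\sum_{m-m'=r}b_{mm'}\le1\quad(r\ge1).\tag{6.2}$$

**Reduction to one node.** Each $B=B_{mm'}$ has bounded Frobenius norm. Its eigenvalues above a small constant $\tau'$ therefore span a space of bounded dimension. Take a $\sqrt{\tau'n}$-net, of bounded size, in the ball of radius $\sqrt n$ of this space. Then
$$\chi^*B\chi\le b_{mm'}\max_{h\in\text{net}}\big(2\,\mathrm{Re}\langle h,\chi\rangle-\|h\|^2\big)+3\tau'n .$$
Bound the exponential of each maximum by a sum over the net. The expectation then factorizes over the nodes. Since $\tau'$ and $\tau$ are arbitrary, (6.1) follows once we show, for one node and all complex numbers $h_{mm'}$, that
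$$\mathbb E\exp\Big(2\,\mathrm{Re}\sum b_{mm'}\bar h_{mm'}e^{\iota(m\theta-m'\theta')}\Big)\le\exp\Big(\sum b_{mm'}|h_{mm'}|^2\Big).$$

First fix $\theta-\theta'$. The terms with $m-m'=r\ge1$ are then multiples of $e^{\iota r\theta}$, with $\theta$ uniform. By the Lebedev–Milin inequality (F5), Cauchy–Schwarz and (6.2), averaging over $\theta$ contributes at most
$$\exp\Big(\sum_{r\ge1}r\Big(\sum_{m-m'=r}b_{mm'}|h_{mm'}|\Big)^2\Big)\le\exp\Big(\sum_{m>m'}b_{mm'}|h_{mm'}|^2\Big).$$
Now apply (F5) in the variable $\theta-\theta'$ to the remaining terms, using $mb_{mm}^2\le b_{mm}$. This proves (6.1).

**Conclusion.** Let
$$\Xi=\mathbb E_{\theta,\theta'}\Big[\mathsf L(\theta)\mathsf L(\theta')\,\mathbf 1\big[|\langle z,z'\rangle|^2\ge\varepsilon^4/2\big]\Big].$$
By (6.1), $\mathbb E_{\mathbb Q}\Xi\le e^{-\varepsilon^5n/2+o(n)}$.

For a unit vector $w$, let $\mathsf m$ be the measure $\mathsf L(\theta)\,d\theta$ restricted to $|\langle w,z\rangle|\ge\varepsilon$, and let $\mathsf b(w)$ be its mass. Then
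$$\varepsilon^4\mathsf b(w)^2\le\Big\|\int zz^*\,d\mathsf m\Big\|_F^2=\iint|\langle z,z'\rangle|^2\,d\mathsf m\,d\mathsf m\le\frac{\varepsilon^4}2\mathsf b(w)^2+\Xi .$$
So $\mathsf b(w)\le\sqrt{2\Xi}/\varepsilon^2$ for every $w$. The success probability of the estimator is at most $\mathbb E_{\mathbb Q}\sum_w\mathsf b(w)$, summed over its outputs. This is at most $e^{\varepsilon^5n/5-\varepsilon^5n/4+o(n)}=o(1)$. ∎

## 7 Conclusion and future directions

Neither the number of groups nor ties between their weights prevent efficient recovery at $s_l>1$. Under (3.1) and (3.2), this threshold cannot be improved. Three questions remain.

**Concentrated noise.** Theorem 1 holds for every admissible $f$, but our converse does not. When (3.1) fails badly, we expect inefficient estimators to succeed below $s_l=1$. The bounds in [13, 16] suggest that $s_l=1$ remains the computational threshold when $\rho=\max_{m\ge1}|f_m|$.

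**Very sparse graphs.** Our proof uses $n\lambda\ge\log^3n$. At bounded degree even the strong groups are known only approximately, and we do not know what replaces $J$.

**Running time.** The exponent in Theorem 3 is large, and Algorithm 1 is not meant to be practical. It would be useful to know how close the iterative procedure of [7] comes to the threshold.

## A Useful inequalities

**(F1)** [22, Theorem 6.1] Let $X_i$ be independent centered $N\times N$ matrices with $\|X_i\|\le R$. Suppose that $\|\sum\mathbb EX_iX_i^*\|$ and $\|\sum\mathbb EX_i^*X_i\|$ are at most $v$. Then
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge x\Big)\le2N\min\Big\{e^{-x^2/(2v+Rx)},\ \Big(\frac{ev}{Rx}\Big)^{x/R}\Big\}.$$
Consequently, independent matrices with $0\preceq X_i\preceq RI$ satisfy $\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+CR\log(2N/u)$ with probability $1-u$.

**(F2)** [3, Theorem 2.6 and (2.4)] Let $W$ be an $N\times N$ Hermitian matrix with independent centered upper entries, bounded by $1/\log N$. Suppose that each variance is $O(1/N)$ and that the variances in each row sum to at most $1$. Then $\|W\|\le2+o(1)$ w.h.p.

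**(F3)** [24, Theorem 5.39 and Remark 5.40] Take $M$ i.i.d. vectors in $\mathbb C^D$ of sub-Gaussian norm at most $K$, and put $u=(\sqrt D+x)/\sqrt M$. Their empirical second moment matrix is within $C_K\max(u,u^2)$ of its mean, with probability $1-2e^{-x^2}$.

**(F4)** A function of independent uniform angles that is $b$-Lipschitz in the Euclidean metric deviates from its mean by more than $x$ with probability at most $4e^{-cx^2/b^2}$. This follows from the log-Sobolev inequality on the circle.

**(F5)** (Lebedev–Milin [8, §5.1]) For finitely many complex numbers $c_r$,
$$\int\exp\Big(2\,\mathrm{Re}\sum_{r\ge1}c_re^{\iota r\phi}\Big)\le\exp\Big(\sum_{r\ge1}r|c_r|^2\Big).$$

## B Proofs from Section 4

### B.1 Proof of Lemma 1

Given $x$, draw $(\gamma_l^1,\dots,\gamma_l^4)$ independently for each $l$, with density
$$1+\frac14\sum_{r=1}^4\mathrm{Re}\big(\bar x_l\gamma_l^r/|\gamma_l^r|\big)$$
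relative to the standard Gaussian measure on $\mathbb C^4$. Since $\mathbb Ex_l=0$, these variables are unconditionally independent standard Gaussians. Given $x$, the mean of $\gamma_l^r$ is $c_0x_l$, for an absolute constant $c_0>0$. Any product of two or more of them with the same $l$ and distinct $r$ has conditional mean zero, with or without conjugates.

Given $\mathcal D$, draw the dominating Gaussian vectors $h^r$ independently of each other and of $\gamma$. Given $x$ they are independent standard Gaussians, so they are independent of $(x,\gamma)$. Let $g^r$ be $c_0^{-1}A_r\gamma^r+(K+1)h^r$, plus an independent Gaussian vector that completes the covariance to $C^2I$. Expanding the products gives the identities. ∎

We record three consequences.

**(i)** By Jensen's inequality, $\mathbb Ee^{c\|y^r\|^2}\le2^D$ for some $c>0$. Also, $\langle X,y^1\otimes y^2\rangle$ and $\langle X,y^3\otimes y^4\rangle$ have $L^p$ norm at most $C_p\|X\|$.

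**(ii)** We have $\|Z-Z^\circ\|_F\le C\sqrt D\,(D+\sum_r\|y^r\|^2)$. Indeed, Möbius inversion writes $Z-Z^\circ$ as a combination over the partitions of the four views into at most three blocks. A singleton contributes a factor $y^r$. A larger block contributes a sum $\sum_lx_l^j\bigotimes_ra_l^r$, with suitable conjugates. That sum is a reshaping of $A_r$ times a contraction, so its Frobenius norm is at most $\sqrt D$.

**(iii)** Suppose that $\Phi\ge0$, $\mathbb E\Phi^2\le CD^8$ and $\mathbb P(\Phi>b)\le CD^{-20}$. Then $\mathbb E(\Phi-b)_+\le CD^{-6}$. Hence $\mathbb E[\Phi\mid\mathcal D]\le b+1/D$ with probability $1-CD^{-5}$.

### B.2 A Gaussian bound without logarithms

The proof of the next lemma follows the comparison method of [5, 9].

**Lemma 9.** *Let $B_i$ be fixed square matrices of size at most $e^D$. Suppose that $\|B_i\|\le R$ and that $\|\sum B_iB_i^*\|$ and $\|\sum B_i^*B_i\|$ are at most $v$. Let $g_i,h_i\in\mathbb C^D$ be independent standard Gaussian vectors. Then $X=\sum_ig_ih_i^*\otimes B_i$ satisfies*
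$$(\mathbb E\|X\|^{2D})^{1/2D}\le C(\sqrt{vD}+RD).$$

*Proof.* Wick's formula gives
$$\mathbb E\,\mathrm{tr}(XX^*)^D=\sum_\pi c_\pi\,\mathrm{tr}\sum_{\mathbf i}B_{i_1}B_{i_2}^*\cdots B_{i_{2D}}^* .$$
Here $\pi$ runs over the partitions of $[2D]$ without singletons, and $\mathbf i$ over all sequences that are constant on the blocks of $\pi$. The coefficients $c_\pi\ge0$ depend only on $\pi$ and $D$.

Give each block an auxiliary tensor factor with basis $(e_i)$. The inner sum is then a product of $2D$ operators. Up to replacing $B_i$ by $B_i^*$, the first position of a block contributes $\sum_iB_i\otimes e_i^*$, the last contributes $\sum_iB_i\otimes e_i$, and the others contribute $\sum_iB_i\otimes e_ie_i^*$. These have norms at most $\sqrt v$, $\sqrt v$ and $R$.

So the inner sum has norm at most $R^{2D}n_0^{|\pi|}$, where $n_0=\lceil v/R^2\rceil$. This is its exact value when the $B_i$ are $n_0$ scalars equal to $R$. Hence
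$$\mathbb E\|X\|^{2D}\le De^DR^{2D}\,\mathbb E\|G_1G_2^*\|^{2D},$$
where $G_1,G_2$ are independent $D\times n_0$ Gaussian matrices. Given $G_2$, the product has the law of $G_3(G_2G_2^*)^{1/2}$, with $G_3$ a $D\times D$ Gaussian matrix. Its norm is therefore at most $C\sqrt D(\sqrt{n_0}+\sqrt D)$ in $L^{2D}$. ∎

### B.3 Proof of Lemma 2

**1. (Spectral norm.)** Let $\mathbf G$ have columns $g_i^1\otimes g_i^2$, and for this estimate rescale the $g_i^r$ to be standard. With $B_i=g_i^2g_i^{2*}$,
$$\mathbf{GG}^*=I\otimes\sum_iB_i+\sum_i(g_i^1g_i^{1*}-I)\otimes B_i .$$
If $g'$ is an independent copy of $g$, then $gg^*-I=\mathbb E[uv^*+vu^*\mid g]$, where $u,v=(g\pm g')/\sqrt2$ are independent. So Lemma 9 applies, with $R=CD$ and variance parameter $CDM$ by (F3). It gives $\|\mathbf G\|^2\le CM$, except with exponentially small probability. The same holds for views $3,4$.

By Lemma 1 and (iii), w.h.p. $\|\sum Z_i^\circ\|\le CM$. The vectors $\sum_lx_l^2\alpha_l$ have norm at most $\sqrt D$ and covariance at most $I$. By (F1), the matrix with these $M$ columns has norm at most $C\sqrt M$. By Lemma 1 and (iii), so does the matrix with columns $y_i^1\otimes y_i^2$. Hence $\|\sum Z_i\|\le CM$, and $\|\tilde T\|\le C$.

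**2. (Frobenius norm.)** Put $X_i=Z_i-Z_i^\circ-\mathbb EZ$, so that $T-\tilde T=M^{-1}\sum X_i$. By (ii), $\mathbb E\|X_i\|_F^2\le CD^3$, and w.h.p. $\sum\|X_i\|_F^2\le CMD^3$.

For $\|Q\|_F=1$, statement (i) gives
$$\mathbb E|\langle Q,Z\rangle|^2\le\mathbb E\,\|y^1\|^2\|y^2\|^2\|Q(y^3\otimes y^4)\|^2\le CD^2,$$
and Lemma 1 gives $\mathbb E|\langle Q,Z^\circ\rangle|^2\le C$. So $\sum_{i\ne j}\langle X_i,X_j\rangle$ has second moment at most $CM^2D^5$, and is $o(MD^3)$ w.h.p. Thus $\|\tilde T-T\|_F^2\le CD^3/M\le CD$.

**3. (Entries.)** The variable $\alpha_l^*X_i\beta_{l'}$ is centered, with $L^4$ norm at most $C\|\alpha_l\|\|\beta_{l'}\|$. Hence
$$\sum_{l,l'}\mathbb E|\alpha_l^*(\tilde T-T)\beta_{l'}|^4\le CD^2/M^2=o(1).\qquad∎$$

### B.4 Proof of Lemma 3

Constants $C_t$ may also depend on $t$.

**1. (Truncation is rare.)** Let $P$ project onto the span of $y^1,y^3$. Because of the added Gaussian noise, the matrix $[y^1,y^3]$ has least singular value at least $\sqrt D/2$, except with probability $e^{-cD}$. To see this, project away from the two vectors as they were before the noise was added.

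On that event $P\preceq\frac4D(y^1y^{1*}+y^3y^{3*})$. The views are sub-Gaussian, so an independent copy $P'$ satisfies $\mathbb E(\mathrm{tr}\,PP')^j\le C_tD^{-j}$ for $j\le t$. The left side equals $\|\mathbb EP^{\otimes j}\|_F^2$. Now $\mathbf 1[\mathcal N\ge j]$ is at most the sum of $P^{\otimes j}$ over all $j$-subsets of the factors. Therefore
$$\|\mathbb E\,\mathbf 1[\mathcal N\ge j]\|\le C_tD^{-j/2}.\tag{B.1}$$
The same holds for views $2,4$ and for the Gaussian vectors.

**2. (Sums of rare terms.)** Let $X_1,\dots,X_M$ be independent matrices of size $D^{2t}$. Suppose that $\|X_i\|\le R$, where $R$ does not depend on $D$. Suppose also that $\|\mathbb EX_iX_i^*\|$ and $\|\mathbb EX_i^*X_i\|$ are at most $C_tD^{-j/2}$, where $12\le j\le t$. Then
$$\Big\|\sum X_i\Big\|\le25Rt/j\quad\text{with probability }1-D^{-20}.\tag{B.2}$$
Indeed, the means sum to at most $C_tD^{2-j/4}=o(1)$, and the total variance is at most $C_tD^{-j/3}$. The centered terms have norm at most $2R$. The second bound in (F1), at $x=24Rt/j$, is then at most $C_tD^{2t-4t}$.

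**3. (The Gaussian sum.)** Put $B_i=\Lambda_{12}(g_i^2,g_i^4)$, with associated operators $P_i$ and $\mathcal N_i$. Outside an exponentially small event, all $\|g_i^r\|^2\le CD$, and so $\|B_i\|\le R:=CD/t$.

Both $B_iB_i^*$ and $B_i^*B_i$ are at most $R^2\mathcal N_i$. Since $\mathbb EP_i=2I/D$, (F1) gives $\|\sum P_i\|\le CM/D$ with probability $1-D^{-20}$. Hence $\|\sum\mathcal N_i\|\le CtM/D$, and Lemma 9 applies with $v=CMD/t$. Using it for each of the $t$ terms of $\Lambda$, we get
$$\Big\|\frac1M\sum_i\Lambda(g_i^1g_i^{3*})\otimes B_i\Big\|\le\frac CM\Big(D\sqrt{M/t}+\frac{D^2}t\Big)\le\frac C{\sqrt t}.$$
Replacing $\Lambda$ by $\Lambda_{\sqrt t}$ changes each normalized summand by a matrix of norm at most $C/t$. By (B.1), these changes satisfy the hypotheses of (B.2) with $j=\sqrt t$. Therefore
$$\Big\|\frac1M\sum_i\mathcal L(g_i)\Big\|\le\frac C{\sqrt t}\quad\text{with probability }1-CD^{-20}.\tag{B.3}$$

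**4. (Transfer to the data.)** Define
$$\Delta_i=\frac1M\Big(\mathcal L(y_i)-\mathcal K(Z_i-Z_i^\circ)-\mathbb E[\mathcal L(g_i)\mid\mathcal D]\Big).$$
We have $\|\mathcal L(y)\|\le12t^{-3/2}\prod_r\|y^r\|$. By (i)–(iii), $\|\Delta_i\|\le Ct^{-3/2}$ except with probability $CD^{-5}$. Replace $\Delta_i$ by zero when this bound fails. W.h.p. nothing changes.

Next put $\mathcal B(y)=\mathcal K(y^1y^{3*}\otimes y^2y^{4*})-\mathcal L(y)$. Lemma 1 gives a second expression for the same matrix:
$$M\Delta_i=\mathbb E[\mathcal B(g_i)\mid\mathcal D]-\mathcal B(y_i).$$
The operator $\mathcal B(y)$ has norm at most $\prod_r\|y^r\|$. It is supported where one of the two operators $\mathcal N$ is at least $12$. By (B.1) and the operator Jensen inequality, $\|\mathbb E\Delta_i\Delta_i^*\|$ and $\|\mathbb E\Delta_i^*\Delta_i\|$ are at most $C_tD^{-6}$. Now (B.2) with $j=12$ gives $\|\sum\Delta_i\|\le C/\sqrt t$.

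Finally,
$$\hat{\mathcal K}-\mathcal K(\tilde T)=\mathcal K(\hat{\mathcal P}-\mathcal P)-\sum_i\Delta_i-\mathbb E\Big[\frac1M\sum_i\mathcal L(g_i)\,\Big|\,\mathcal D\Big],$$
and the last term is bounded by (B.3) and (iii). ∎

### B.5 Proof of Lemma 4

The term $(\hat{\mathcal P}-\mathcal P)X$ contributes $O(1)$. The rest is the centered mean of the matrices $\langle y^3\otimes y^4,X\rangle\,y^1(y^2)^{\mathsf T}$. By (i) and Hölder's inequality, both second moments of such a matrix have norm at most $CD^2$. Its norm exceeds $D^{1.6}$ with probability smaller than every power of $1/D$. Truncate at that level and apply (F1). The error is at most $C\sqrt{D^2\log D/M}+o(1)$. ∎

## C Proofs from Section 5

### C.1 Proof of Lemma 5

The set $\mathcal E$ is closed under conjugation, entrywise products, and setting a row and its column to zero. This gives (c).

By (F1), the matrix in step 2 equals $Q^{(m)}+X$ with $\|X\|\le CN\sqrt{\log n/(\gamma d)}=o(N)$. Its projection $\hat Q$ satisfies
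$$\|\hat Q-Q^{(m)}\|_F^2\le\langle X,\hat Q-Q^{(m)}\rangle\le2N\|X\|=o(N^2).$$
This gives (a) before flagging.

Condition on the angles and batch I. W.h.p. each node lies in $o(N)$ pairs of that batch. Since $\gamma d\gg\log n$, Bernstein's inequality shows that the sum in step 3 equals
$$\gamma d\Big(\frac1N\sum_j\int q_{ij}\psi(\hat q_{ij})^2+o(1)\Big)$$
for every $i$. This gives (b). For all but $o(N)$ nodes, the bracket is at most $(1+\varepsilon_0)^2J+o(1)$, by the estimate just proved and Hoeffding's inequality. So $o(N)$ nodes are flagged, and (a) persists. ∎

### C.2 Proof of Lemma 6

**1. (Dimension and strong groups.)** By (F2), $H_{V\times V}/\sqrt d$ is within $3$ of $\sum_l\sigma_lu_lu_l^*$. The latter is positive semidefinite with trace at most $\sqrt d$. So at most $\sqrt d$ eigenvalues exceed $4$, and the quadratic form of $\sum_l\sigma_lu_lu_l^*$ is at most $7$ on $\mathcal U^\perp$. This proves (b).

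Let $\mathcal F$ be generated by the angles, the batch assignment, and the data in batches I and II. Let $\mathcal M$ be the indicator matrix of batch III. Then
$$\mathbb E[Y\mid\mathcal F]=\mathcal M\circ S,\qquad S_{ij}=\frac\lambda{\sqrt{dJ}}\int e^{\iota\phi}w_{ij}q_{ij}.$$
By Lemma 5(c), $S$ is a combination of members of $\mathcal E$ with coefficients of total modulus at most $C\sqrt d/N$. Each member has trace at most $N$, so $S$ has nuclear norm at most $C\sqrt d$.

Entrywise multiplication by a member of $\mathcal E$ does not increase the spectral norm. By (F2), $\|\mathcal M-(1-2\gamma)\mathbf{11}^{\mathsf T}\|\le C\sqrt{\gamma N}$. With $W=Y-\mathcal M\circ S$, we obtain
$$\|Y-W-(1-2\gamma)S\|=o(1),\qquad\|W\|\le2+5\varepsilon_0,\tag{C.1}$$
where the second bound uses Lemma 5(b) and (F2). Weyl's inequality now gives (a).

Let $\mathbf U_0$ have columns $u_l$, $l\in L_0$. Since $|L_0|\le\sqrt d\log n=o(N)$, (F3) gives
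$$\|\mathbf U_0^*1_{V_r}\mathbf U_0-\pi_rI\|=o(1).\tag{C.2}$$
If $\sigma_l\ge100/\kappa^2$, then $v=P_{\mathcal U}u_l$ satisfies (c), by (b) and (C.2).

From now on $l$ is supercritical with $\sigma_l<100/\kappa^2$, and all estimates are uniform over such $l$. Put $u=u_l$, $s=\tilde s_l$ and $\zeta=s+\nu/s$. Then $\zeta\ge2+\varepsilon^2/7$.

**2. (The diagonal of the resolvent.)** Given $\mathcal F$, the entries of $W$ are $O(d^{-1/2})$, with variances $O(1/N)$. By Lemma 5(a) and Hoeffding's inequality, the variances sum to $\nu+o(1)$ in all but $o(N)$ rows.

For fixed $h$, expand $(W^h)_{jj}$ over closed walks. Walks that do not traverse a tree with every edge used exactly twice contribute $O(d^{-1/2})$ to the mean. Two walks that share an edge cannot together form such a traversal, so the variance is $O(d^{-1/2})$ as well. Summing over leaves one at a time shows that each tree shape contributes $\nu^{h/2}+o(1)$ for all but $o(N)$ roots $j$.

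Hence the diagonal entries of $W^h$ converge, in mean over $j$, to the moments of the semicircle law of variance $\nu$. The Stieltjes transform of that law at $\zeta$ is $1/s$, with derivative $-1/(s^2-\nu)$. By (C.1) and the Neumann series, w.h.p.
$$\frac1N\sum_j\big|((\zeta-W)^{-1})_{jj}-1/s\big|=o(1),\qquad\frac1N\mathrm{tr}(\zeta-W)^{-2}=\frac1{s^2-\nu}+o(1).\tag{C.3}$$

**3. (Removing group $l$.)** Replace every measurement of group $l$ in batch III by a fresh uniform angle. Define $Y^0$, $S^0$ and $W^0$ from the new data, keeping the same weights $w_{ij}$. The entries of $W-W^0$ have variances $O(p_l/N)$, and $p_l\log n=o(1)$. By (F1), $\|W-W^0\|=o(1)$ with probability $1-n^{-2}$.

Put $R=(\zeta-W^0)^{-1}$, or $R=0$ if $\|W^0\|>2+6\varepsilon_0$. Then (C.3) also holds for $R$. Let $\Pi$ project onto the span of two families: the eigenvectors of $S^0$ with eigenvalue of modulus at least $1/\log n$, and the vectors $1_{V_r}u_{l'}$ with $l'\in L_0\setminus\{l\}$. Its rank is at most $C\sqrt d\log n=o(N)$.

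The objects $R$, $\Pi$ and $w$ depend on group $l$ only through batches I and II. Let $\mathbb Q_l$ be the law under which the measurements of group $l$ in those two batches are also uniform. Under $\mathbb Q_l$, group $l$ is independent of $(R,\Pi,w)$. For the joint law of group $l$ and these objects, the likelihood ratio has second moment at most
$$(1+C\gamma\lambda p_l^2)^{N^2}=e^{o(N)} .$$
By Cauchy–Schwarz, an event that is exponentially unlikely under $\mathbb Q_l$ is exponentially unlikely under the true law.

Put $u^{(m)}_j=N^{-1/2}e^{\iota m\theta_{l,j}}$. Let $X$ be a matrix of bounded norm determined by $(R,\Pi,w)$. For fixed $m\ne0$, (F4) gives
$$u^{(m)*}Xu=\mathbf 1[m=1]\,N^{-1}\mathrm{tr}X+o(1).\tag{C.4}$$
For each fixed tolerance the failure probability is exponentially small. So we may use (C.4) for polynomially many $X$ and $l$ at once.

**4. (An approximate eigenvector.)** Put $v_0=s(I-\Pi)Ru$. By (C.3) and (C.4),
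$$\|\Pi Ru\|=o(1),\qquad\|v_0\|=\Upsilon_l+o(1),\qquad\langle u,1_{V_r}v_0\rangle=\pi_r+o(1).$$
By construction, $\|S^0v_0\|=o(1)$ and $\langle u_{l'},1_{V_r}v_0\rangle=0$ for $l'\in L_0\setminus\{l\}$. Next,
$$\big((S-S^0)Ru\big)_i=\frac{\sigma_l}{\rho\sqrt J}\sum_{m\ne0}f_m\,u_i^{(m)}\;u^{(m)*}\,\mathrm{diag}\big(w^{(m-1)}_{i\,\cdot}\big)Ru .$$
The sum is finite, and by (C.4) only $m=1$ survives. Its bilinear form is $N^{-1}\sum_jw^{(0)}_{ij}R_{jj}+o(1)$. This is bounded, and it equals $\omega J/s+o(1)$ for all but $o(N)$ values of $i$, by Lemma 5(a), Hoeffding's inequality and (C.3).

Since $s=\omega\sqrt J\sigma_l$, we get $\|(S-S^0)Ru-u\|=o(1)$. Also $\|S-S^0\|=O(1)$. By (C.1), up to vectors of norm $o(1)$,
$$(Y-\zeta)v_0=(W^0-\zeta)v_0+(S-S^0)v_0=-su+su=0 .$$
The number $\zeta$ exceeds the cutoff $2+\varepsilon^2/12$ by a constant. So $\|v_0-P_{\mathcal U}v_0\|=o(1)$, and $v=P_{\mathcal U}v_0$ satisfies (c). ∎

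### C.3 Proof of Lemma 7

The squared row norms of $U_r$ sum to at most $C\sqrt d$. Hence $|V_r\setminus V_r^\circ|\le CN\log n/\sqrt d=o(N)$. By (F3) and a union bound over the $e^{o(N)}$ sets of this size, $\|1_{V_r\setminus V_r^\circ}\mathbf U_0\|=o(1)$. So (C.2) and Lemma 6(c) hold with $V_r^\circ$ in place of $V_r$, up to $o(1)$.

Let $b=100/\varepsilon_0^2$, and let $\mathbf U_1$ have the columns $u_{l'}$ with $l'\ne l$ and $\sigma_{l'}\ge b$. By Lemma 6(b), the matrix $\mathbf U_1^*1_{V_r^\circ}P_{\mathcal U}\mathbf U_1$ is within $\pi_r/2$ of $\pi_rI$. Take $v$ from Lemma 6(c). There is then a vector $h$ with $\|h\|\le C\kappa$ such that $v'=v-P_{\mathcal U}\mathbf U_1h$ satisfies $\mathbf U_1^*1_{V_r^\circ}v'=0$.

Put $c=U_r^*v'$. Then $\|c\|\le\|v'\|$ and $|c^*\mu^r_{l'}|=\sigma_{l'}|\langle u_{l'},1_{V_r^\circ}v'\rangle|$. In the sum over $l'\ne l$, the indices with $\sigma_{l'}\ge b$ contribute zero. The other indices in $L_0$ contribute at most $Cb^2\kappa^2$. The indices outside $L_0$ contribute at most
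$$C\Big\|\sum_{l'\notin L_0}\sigma_{l'}^2u_{l'}u_{l'}^*\Big\|,$$
which is $O(1/\log n)$ by (F1). Choosing $\kappa$ small in terms of $\delta$ gives all three bounds. ∎

### C.4 Proof of Lemma 8

Given $x$, the entries $H_{ji}$ with $j\in V$ are independent. Their means are $\lambda\rho\sum_lp_le^{\iota\theta_{l,j}}x_l$, and their second absolute moments are $\lambda$. This gives the conditional mean and the second moment matrix of $y^r$. Different views use disjoint entries, so they are conditionally independent.

Fix $r$, condition on $x$, and let $b_j$ be column $j$ of $\tilde U_r^*$. Let $H'_{ji}$ be an independent copy of $H_{ji}$. Let $h_j$ be independent standard Gaussians, and put
$$\Delta_j=\mathrm{sign}(\mathrm{Re}\,h_j)\,(H_{ji}-H'_{ji}),\qquad g=\sqrt{\pi/\lambda}\,\sum_jb_j\Delta_jh_j .$$
Since $\mathbb E|\mathrm{Re}\,h_j|=1/\sqrt\pi$, we have $\mathbb E[g\mid x,H]=y^r-\sum_l\mu_l^rx_l$.

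By symmetry, $\Delta_j$ is independent of $h_j$. So, given the $\Delta_j$, the vector $g$ is Gaussian with covariance $\frac\pi\lambda\sum_j|\Delta_j|^2b_jb_j^*$. This matrix has mean at most $2\pi I$, and its summands have norm at most $4\pi/\log n$. By (F1), it is at most $C^2I$ on an event $\mathcal G$ of probability $1-n^{-50}$.

Put $\xi^r=\mathbb E[g\mathbf 1_{\mathcal G}\mid x,H]$ and $e^r=\mathbb E[g\mathbf 1_{\mathcal G^c}\mid x,H]$. Both depend only on $x$ and the entries of view $r$. Add to $g\mathbf 1_{\mathcal G}$ a conditionally independent centered Gaussian vector that completes its covariance to $C^2I$. This shows that $\xi^r$ is $C$-dominated. Finally, Cauchy–Schwarz gives $\mathbb E\|e^r\|^2\le(n^{-50}\,\mathbb E\|g\|^4)^{1/2}\le n^{-18}$. ∎
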